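\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\geo}[1]{\mathtt{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\slid}[1]{\begin{tikzpicture}[scale=4.5]
\foreach \k in {0,45,90,135} \draw (\k:0.5)--(\k+180:0.5);
\foreach \k in {#1}{
\draw (22.5*\k:0.5196)--(22.5*\k+180:0.4804);
\draw (22.5*\k+157.5:0.5)--(22.5*\k:0.5196)--(22.5*\k+202.5:0.5);
\draw[dashed] (22.5*\k-22.5:0.5)--(22.5*\k:0.5196)--(22.5*\k+22.5:0.5);
\draw[dashed] (22.5*\k+157.5:0.5)--(22.5*\k+180:0.4804)--(22.5*\k+202.5:0.5);}
\end{tikzpicture}}

\title{Maximal perimeter of convex small polygons\\ with at least the area of the regular polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

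\begin{document}
\maketitle

\begin{abstract}
Polygons of diameter one are called small. For $n=2^s$, Bingane constructed a convex small $n$-gon $\geo{B}_n$ whose perimeter is within $O(1/n^6)$ of Reinhardt's upper bound, and noticed that it has the same area as the regular small $n$-gon. Polygons with longer perimeters are known. We show that $\geo{B}_n$ nevertheless solves an extremal problem exactly: no convex small $n$-gon with at least that area has a longer perimeter. The result extends to every multiple $n\ge8$ of $4$, and we find all optimal polygons, of which there are at least $2^{n/4}/n$. In addition, when $n$ has an odd factor, we show that the largest area among convex small $n$-gons of maximal perimeter is attained by a single polygon, encoded by the Thue--Morse sequence.
\end{abstract}

\section{Introduction}
We call a polygon \emph{small} when the greatest distance between two of its vertices is one. Let $A(\geo{P})$ and $L(\geo{P})$ be the area and the perimeter of a polygon $\geo{P}$, and let $\geo{R}_n$ be the regular small $n$-gon. The problems of maximizing $A$ and $L$ over convex small $n$-gons go back to Reinhardt~\cite{reinhardt} in 1922. Their present state is as follows:
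\begin{itemize}
\item for odd $n$, the polygon $\geo{R}_n$ solves both problems~\cite{reinhardt};
\item for even $n\ge6$, it solves neither. Foster and Szab\'o~\cite{foster} found the pattern of unit distances in a polygon of maximal area, and a recent preprint of Trela~\cite{trela} determines this polygon;
\item for $n$ with an odd factor greater than $1$, the maximal perimeter is $\ub{L}_n:=2n\sin\frac{\pi}{2n}$~\cite{reinhardt,datta};
\item for $n=2^s$, the maximal perimeter is less than $\ub{L}_n$. It was found for $n=4$ by Tamvakis~\cite{tamvakis} and, with computer assistance, for $n=8$ by Audet, Hansen, and Messine~\cite{ahm} and for $n=16,32,64$ by Guo and Luo~\cite{guo}.
\end{itemize}

For $n=2^s\ge8$, Bingane~\cite{bingane1} improved a construction of Mossinghoff~\cite{mossinghoff1} with a convex small $n$-gon $\geo{B}_n$ satisfying $\ub{L}_n-L(\geo{B}_n)\sim\pi^7/(32n^6)$. He later reduced this gap to $O(1/n^8)$~\cite{bingane2}, and $\geo{B}_n$ never has maximal perimeter~\cite{ahm,bingane2}. However, Proposition~2 of~\cite{bingane1} records the curious identity $A(\geo{B}_n)=A(\geo{R}_n)$. Thus $\geo{B}_n$ gains perimeter over the regular polygon at no cost in area, and we ask: \emph{how long can the perimeter of a convex small $n$-gon be if its area is at least that of $\geo{R}_n$?}

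To our knowledge, this question has not been considered. The closest result is due to Audet~\cite{audet}: no equilateral small $n$-gon has a larger area than $\geo{R}_n$. It applies to the polygons of perimeter $\ub{L}_n$, which are equilateral, but not to $\geo{B}_n$ or to general polygons of nearly maximal perimeter. Our main result shows that $\geo{B}_n$ gives the exact answer.

\begin{theorem}\label{thm:main}
Let $n\ge8$ be a multiple of $4$, and set
\[
\beta:=\frac{\pi}{n}-\arcsin\left(\frac12\sin\frac{2\pi}{n}\right),\qquad
t:=\frac{\sin\beta}{\sin(\pi/n)},\qquad
\Lambda_n:=2n\sin\frac{\pi}{2n}\cos\frac{\beta}{2}.
\]
For a sequence $\varepsilon$ with $\varepsilon_k=0$ for even $k$, $\varepsilon_k=\pm1$ for odd $k$, and $\varepsilon_{k+n/2}=-\varepsilon_k$, let $\geo{B}_n(\varepsilon)$ be the polygon in the complex plane with vertices
\[
\left(\tfrac12+t\varepsilon_k\right)e^{2\pi\ii k/n},\qquad k=0,1,\ldots,n-1.
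\]
Then $\geo{B}_n(\varepsilon)$ is a convex small $n$-gon of area $A(\geo{R}_n)$ and perimeter $\Lambda_n$. Every convex small $n$-gon $\geo{P}$ with $A(\geo{P})\ge A(\geo{R}_n)$ satisfies
\[
L(\geo{P})\le\Lambda_n,
\]
with equality if and only if $\geo{P}$ is congruent to some $\geo{B}_n(\varepsilon)$.
\end{theorem}

The optimal polygons are thus obtained from $\geo{R}_n$ by sliding every second main diagonal along itself by $t$, in either direction; see Figure~\ref{fig}. Bingane's $\geo{B}_n$ is the case $\varepsilon_1=\varepsilon_3=\cdots=\varepsilon_{n/2-1}=1$. A congruence between two of these $2^{n/4}$ polygons fixes the origin, where the main diagonals meet, and preserves the regular $(n/2)$-gon formed by the even vertices. Hence there are at least $2^{n/4}/n$ congruence classes.

\begin{figure}[h]
\centering
\slid{1,3,5,7}\qquad\slid{1,3,7,13}
\caption{The two optimal $16$-gons, with $\geo{B}_{16}$ on the left. Solid segments have unit length.}
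\label{fig}
\end{figure}

Section~\ref{sec:prelim} collects formulas for areas and perimeters, and Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}. In Section~\ref{sec:tm}, we find the largest area of a convex small $n$-gon of perimeter $\ub{L}_n$. Section~\ref{sec:conclusion} lists what remains open.

\section{Areas and perimeters of convex small polygons}\label{sec:prelim}
Throughout, $\eta:=\pi/n$ and $\bar\ell:=2\sin(\eta/2)$, and $z\times z':=\operatorname{Im}(\bar zz')$ for $z,z'\in\mathbb{C}$. For even $n$, we put $m:=n/2$, and we have $A(\geo{R}_n)=\frac n8\sin2\eta$.

\subsection{The code of a polygon}
We describe a polygon by its difference body and a sequence of signs, as in Mulansky and Potschka~\cite{mulansky} and Guo and Luo~\cite{guo}. Write the counterclockwise sides of a convex small $n$-gon $\geo{P}$ as $c_j\ell_je^{\ii\theta_j}$, where $c_j=\pm1$, $\ell_j>0$, and $\theta_1\le\cdots\le\theta_n<\theta_1+\pi$. Extend these data by $c_{j+n}=-c_j$, $\ell_{j+n}=\ell_j$, and $\theta_{j+n}=\theta_j+\pi$. The sequence $c$ is the \emph{code} of $\geo{P}$.

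Two parallel supporting lines turning around $\geo{P}$ meet pairs of vertices $(p_j,q_j)$, with $p_{j+n}=q_j$. At step $j$, exactly one of the two points moves to the next vertex: $p$ if $c_j=1$, and $q$ if $c_j=-1$. Therefore $z_j:=p_j-q_j$ and $\mu_j:=p_j+q_j$ satisfy
\[
z_j-z_{j-1}=\ell_je^{\ii\theta_j},\qquad \mu_j-\mu_{j-1}=c_j\ell_je^{\ii\theta_j},
\]
and the shoelace formula gives
\begin{equation}\label{eq:area}
4A(\geo{P})=\sum_{j=1}^n z_{j-1}\times z_j+\sum_{j=1}^n\mu_{j-1}\times\mu_j.
\end{equation}

The points $z_j=\rho_je^{\ii\tau_j}$, where $0<\rho_j\le1$, trace the boundary of $\geo{P}-\geo{P}$. Set $\alpha_j:=\tau_j-\tau_{j-1}>0$ and $\gamma_j:=\theta_{j+1}-\theta_j\ge0$, so that $\sum_{j=1}^n\alpha_j=\sum_{j=1}^n\gamma_j=\pi$. The width of $\geo{P}$ in the direction $\varphi$ equals $\rho_j\cos(\varphi-\tau_j)$ on an interval of length $\gamma_j$. Let $b_j\ge0$ be the integral of $\cos(\varphi-\tau_j)$ over this interval. Then
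\begin{equation}\label{eq:cauchy}
L(\geo{P})=\sum_{j=1}^n\rho_jb_j,\qquad b_j\le2\sin\frac{\gamma_j}{2},\qquad \sum_{j=1}^nb_j\le\sum_{j=1}^n2\sin\frac{\alpha_j}{2}.
\end{equation}
The equality is Cauchy's formula, and the last sum is $\int_0^\pi\max_j\cos(\varphi-\tau_j)\,d\varphi$.

By concavity, \eqref{eq:cauchy} gives $L(\geo{P})\le\ub{L}_n$, with equality exactly when $\geo{P}-\geo{P}$ is a regular $2n$-gon inscribed in the unit circle. The sides of $\geo{P}$ are then $c_j\bar\ell e^{\ii j\eta}$ up to a rotation, so the code is \emph{closed}, meaning that $\sum_{j=1}^nc_je^{\ii j\eta}=0$. Conversely, for any closed code, these vectors sorted by direction bound a convex small $n$-gon of perimeter $\ub{L}_n$, and shifting the code only rotates this polygon. This is Reinhardt's characterization~\cite{reinhardt}.

\subsection{Antiperiodic sequences}
A real sequence $w$ is \emph{$N$-antiperiodic} if $w_{j+N}=-w_j$ for all $j$. Sums without limits and the Euclidean norm $\|\cdot\|$ are taken over $N$ consecutive indices, and products of sequences are termwise. Let $Iw$ be the unique $N$-antiperiodic sequence with $(Iw)_j-(Iw)_{j-1}=w_j$, and let
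\[
(Jw)_j:=(Iw)_j+(Iw)_{j-1}=-\sum_{l=1}^{N-1}w_{j+l}.
\]
The parallelogram law and an expansion in the sequences $e^{\ii\pi rj/N}$, $r$ odd, give
\begin{equation}\label{eq:IJ}
4\|Iw\|^2=\|w\|^2+\|Jw\|^2,\qquad \|Jw\|\le\cot\frac{\pi}{2N}\,\|w\|.
\end{equation}
For even $n$, we call a code \emph{paired} if, after a shift of the index, $c_{2k+1}=-c_{2k+2}$ for all $k$.

\begin{lemma}\label{lem:paired}
If $n$ is even and the code $c$ is not paired, then $\|Jc\|^2\ge n+16$.
\end{lemma}
\begin{proof}
The entries of $Jc$ are odd integers, and $Ic=(Jc+c)/2$ is an integer sequence with steps $\pm1$. If $|Ic|\le1$ everywhere, then $Ic$ vanishes at every second index and $c$ is paired. Otherwise $|(Ic)_j|\ge2$ for some $j$, and then $|(Jc)_j|\ge3$ and $|(Jc)_{j+1}|\ge3$.
\end{proof}

The next lemma is a quantitative form of the classical inequality $4A(\geo{P})\le A(\geo{P}-\geo{P})$. We prove it by Hurwitz's method of Fourier series.

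\begin{lemma}\label{lem:wirtinger}
Let $(\theta_j)$ be any nondecreasing sequence with $\theta_{j+N}=\theta_j+\pi$, let $w$ be $N$-antiperiodic, and let $o_j=o_{j+N}$ be points with $o_j-o_{j-1}=w_je^{\ii\theta_j}$. Then
\[
\sum o_{j-1}\times o_j\le-\sum(\theta_{j+1}-\theta_j)(Iw)_j^2.
\]
\end{lemma}
\begin{proof}
For $\theta_j\le\theta<\theta_{j+1}$, put $g(\theta):=o_j\times e^{\ii\theta}$ and $U(\theta):=(Iw)_j$. Both functions change sign under $\theta\mapsto\theta+\pi$. The function $g$ is continuous, and $g'$ jumps by $w_j$ at $\theta_j$, so $g''+g=U'$ as distributions. Hence
\[
\sum o_{j-1}\times o_j=\sum w_jg(\theta_j)=-\int_0^\pi(g'^2-g^2).
\]
Only odd frequencies $r$ occur, and $|\hat U(r)|^2=r^{-2}(r^2-1)^2|\hat g(r)|^2\le(r^2-1)|\hat g(r)|^2$. By Parseval's identity, $\int_0^\pi U^2\le\int_0^\pi(g'^2-g^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
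Here $m=n/2\ge4$ is even. The definition of $\beta$ gives $\sin(\eta-\beta)=\sin\eta\cos\eta$, that is,
\begin{equation}\label{eq:t}
t=\frac{\sin\beta}{\sin\eta}=\frac{\cos\beta}{\cos\eta}-1.
\end{equation}
All numerical constants below come from $\eta\le\pi/8$ and monotonicity. In particular, $t\le\sec\eta-1$ and $\sin\beta\le\tan\eta-\sin\eta$ yield
\begin{equation}\label{eq:num}
t\le0.535\eta^2,\qquad \cos\beta\ge0.9995,\qquad 0<\beta\le0.521\eta^3,\qquad n\beta^2\le0.853\eta^5\le0.008.
\end{equation}

We first check the properties of $\geo{B}_n(\varepsilon)$. We then show that any polygon that does as well has a nearly regular difference body and a paired code. The last two steps use its main diagonals to identify it exactly.

\subsection{The polygons $\geo{B}_n(\varepsilon)$}
Let $u_k=e^{2\ii k\eta}$ and $v_k=(\frac12+t\varepsilon_k)u_k$, so that $v_k-v_{k+m}=u_k$. One of the diagonals $v_{k+1}-v_{k+m}$ and $v_k-v_{k+m+1}$ is a combination of $u_k$ and $u_{k+1}$ with the coefficients $\frac12$ and $\frac12+t$ in some order. Call it $u_k'$. By~\eqref{eq:t}, $(\frac12+t)e^{\ii\eta}+\frac12e^{-\ii\eta}=e^{\ii\beta}$, and so $u_k'=e^{\ii((2k+1)\eta\pm\beta)}$.

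The vectors $v_{k+1}-v_k$ and $v_{k+m}-v_{k+m+1}$ are, in some order, the chords $u_k'-u_k$ and $u_{k+1}-u_k'$ of the unit circle. The directions of the sides of $\geo{B}_n(\varepsilon)$ therefore increase strictly through one full turn, and the polygon is convex. Its difference body is the inscribed polygon $u_0u_0'u_1u_1'\cdots$, so it is small. Its perimeter is $2m(\sin\frac{\eta+\beta}{2}+\sin\frac{\eta-\beta}{2})=\Lambda_n$, and its area is
\[
\frac12\sin2\eta\sum_{k=0}^{n-1}\left(\tfrac12+t\varepsilon_k\right)\left(\tfrac12+t\varepsilon_{k+1}\right)=\frac n8\sin2\eta.
\]

From now on, $\geo{P}$ is a convex small $n$-gon with
\begin{equation}\label{eq:hyp}
A(\geo{P})\ge A(\geo{R}_n),\qquad L(\geo{P})\ge\Lambda_n.
\end{equation}
It remains to prove that $\geo{P}$ is congruent to some $\geo{B}_n(\varepsilon)$.

\subsection{The difference body is nearly regular}
This step is a version, uniform in $n$, of the localization in~\cite[Section~4]{guo}. By Taylor's formula with integral remainder, if $a\ge0$ and $F''(x)\le-M\min(x,\eta)/\eta$ for $x$ between $\eta$ and $a$, then
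\begin{equation}\label{eq:taylor}
F(a)\le F(\eta)+F'(\eta)(a-\eta)-\frac M2\min\left(1,\frac{2\eta+a}{3\eta}\right)(a-\eta)^2.
\end{equation}
Let $\Delta:=\ub{L}_n-\Lambda_n\le\frac14n\beta^2\sin\frac\eta2\le0.107\eta^6$. Apply~\eqref{eq:taylor} to $F(x)=2\sin\frac x2$ on $[0,\pi]$, with $M=\frac12\sin\frac\eta2$. With~\eqref{eq:cauchy} and~\eqref{eq:hyp}, this gives
\[
\sum\min\left(1,\frac{2\eta+\alpha_j}{3\eta}\right)(\alpha_j-\eta)^2\le n\beta^2,
\]
and the same inequality for $\gamma$. The weights are at least $2/3$, so every deviation is at most $0.3\eta$. The weights are then at least $0.9$, whence
\begin{equation}\label{eq:angles}
\|\alpha-\eta\|,\ \|\gamma-\eta\|\le0.974\eta^{5/2}\le0.24\eta.
\end{equation}
A third pass gives
\begin{equation}\label{eq:angles2}
\|\alpha-\eta\|^2\le\frac{n\beta^2}{1-\eta^{3/2}/3}.
\end{equation}

The nonnegative numbers $2\sin(\gamma_j/2)-\rho_jb_j$ have sum at most $\Delta$. Thus $b_j\ge2\sin(0.38\eta)-\Delta\ge0.75\eta$. With $D:=\sum(1-\rho_j)$, we obtain from~\eqref{eq:cauchy}
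\begin{equation}\label{eq:LD}
L(\geo{P})\le\sum2\sin\frac{\alpha_j}{2}-0.75\eta D,
\end{equation}
and hence $D\le0.143\eta^5$. Finally, $|\ell_j-2\sin(\alpha_j/2)|\le(1-\rho_{j-1})+(1-\rho_j)$, so
\begin{equation}\label{eq:sides}
\|\ell-\bar\ell\|\le\|\alpha-\eta\|+\sqrt2D\le\eta^{5/2}.
\end{equation}

\subsection{The code is paired}
We have $\sum z_{j-1}\times z_j\le\sum\sin\alpha_j\le n\sin\eta$. Equation~\eqref{eq:area} and Lemma~\ref{lem:wirtinger}, applied to the points $\mu_j$, give
\[
\sum\gamma_j\,(I(c\ell))_j^2\le n\sin\eta-4A(\geo{R}_n)=\frac n2\bar\ell^2\sin\eta\le\frac n2\bar\ell^2\eta.
\]
Now $\gamma_j\ge\eta(1-\eta^{3/2})$ and $\|\ell\|^2\ge\Lambda_n^2/n=n\bar\ell^2\cos^2(\beta/2)\ge(n-0.002)\bar\ell^2$. By~\eqref{eq:IJ},
\begin{equation}\label{eq:upper}
\frac{\|J(c\ell)\|^2}{\bar\ell^2}\le\frac{2n}{1-\eta^{3/2}}-n+0.002=n+\frac{2\pi\sqrt\eta}{1-\eta^{3/2}}+0.002<n+5.23.
\end{equation}
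On the other hand, \eqref{eq:IJ}, \eqref{eq:sides}, and $\sin x\tan x\ge x^2$ give
\[
\left\|J(c\ell)/\bar\ell-Jc\right\|\le\eta^{5/2}\cot(\eta/2)/\bar\ell\le2\sqrt\eta.
\]
If $c$ were not paired, Lemma~\ref{lem:paired} would imply
\[
\frac{\|J(c\ell)\|^2}{\bar\ell^2}\ge\left(\sqrt{n+16}-2\sqrt\eta\right)^2=n+16+4\eta-4\sqrt{\pi+16\eta}>n+5.29,
\]
because $\eta-\sqrt{\pi+16\eta}$ decreases on $(0,\pi/8]$. This contradicts~\eqref{eq:upper}. We may therefore assume that $c_{2k+1}=-c_{2k+2}=:\sigma_k$ for all $k$. The sequence $\sigma$ is $m$-antiperiodic. Below, sums and norms of sequences indexed by $k$ run over $m$ consecutive indices.

\subsection{A joint bound on the area and the perimeter}
Since the code is paired, the points $v_k:=p_{2k}$ are the consecutive vertices of $\geo{P}$, and $z_{2k}=v_k-v_{k+m}$ is the $k$th main diagonal. Moreover, $z_{2k+1}$ is $v_{k+1}-v_{k+m}$ if $\sigma_k=1$, and $v_k-v_{k+m+1}$ if $\sigma_k=-1$. Write $z_{2k}=d_ku_k$ with $d_k:=\rho_{2k}$ and $u_k:=e^{\ii\tau_{2k}}$, and define $\psi_k$, $\beta_k$, $\omega_k$, and $\omega_*$ by
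\[
\alpha_{2k+1}=\psi_k+\beta_k,\qquad\alpha_{2k+2}=\psi_k-\beta_k,\qquad\omega_k=\sin^2\beta_k,\qquad\omega_*=\sin^2\beta.
\]
Then $\sum\psi_k=m\eta$ and $\|\alpha-\eta\|^2=2\sum((\psi_k-\eta)^2+\beta_k^2)$. By~\eqref{eq:angles},
\begin{equation}\label{eq:range}
|\psi_k-\eta|\le0.17\eta,\qquad|\beta_k|\le0.17\eta.
\end{equation}

Let $o_k$ be the intersection of the main diagonals $k$ and $k+1$. Write their midpoints as $M_k=o_k+x_ku_k$ and $M_{k+1}=o_k+y_ku_{k+1}$, so that $x$ and $y$ are $m$-antiperiodic. We have $z_{2k+1}=a_ku_k+a_k'u_{k+1}$ where, by the law of sines,
\begin{equation}\label{eq:a}
a_k=\frac{d_k}{2}-\sigma_kx_k=\rho_{2k+1}\frac{\sin(\psi_k-\beta_k)}{\sin2\psi_k},\qquad
a_k'=\frac{d_{k+1}}{2}+\sigma_ky_k=\rho_{2k+1}\frac{\sin(\psi_k+\beta_k)}{\sin2\psi_k}.
\end{equation}

The shoelace formula gives $A(\geo{P})=\sum(\frac14d_kd_{k+1}\sin2\psi_k+M_k\times M_{k+1})$. Here $M_k\times M_{k+1}=x_ky_k\sin2\psi_k+o_k\times(M_{k+1}-M_k)$. Summing by parts and using that $o_{k-1}$, $o_k$, and $M_k$ are collinear, we find
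\begin{equation}\label{eq:butterfly}
A(\geo{P})=\sum\left(\frac{d_kd_{k+1}}{4}+x_ky_k\right)\sin2\psi_k+\sum o_{k-1}\times o_k.
\end{equation}
The $k$th term of the first sum is the area of the two opposite triangles between consecutive main diagonals. Covering a polygon by such pairs is a known device, used for instance to solve Problem~6 of the 2006 International Mathematical Olympiad. We also need the second sum, which measures the overlap.

Let $w_k:=y_{k-1}-x_k$ and $V:=Iw$. Since $o_k-o_{k-1}=w_ku_k$, Lemma~\ref{lem:wirtinger} gives
\[
\sum o_{k-1}\times o_k\le-\sum2\psi_kV_k^2\le-1.66\eta\|V\|^2.
\]
Also $x_k+V_k=y_{k-1}+V_{k-1}$, so $I(y-x)=y+V$ and
\begin{equation}\label{eq:Jxy}
J(y-x)=y+x+2V.
\end{equation}

Define
\[
f(\psi,\omega):=\sqrt{1-\omega}\,\sin\psi-\frac12\tan\psi+\frac{\omega}{\sin2\psi},\qquad
h(\psi,\omega):=4\sin\frac\psi2\,\sqrt{\frac{1+\sqrt{1-\omega}}{2}}.
\]
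By~\eqref{eq:a}, with $\rho=\rho_{2k+1}$, the $k$th term of the first sum in~\eqref{eq:butterfly} is
\[
\begin{aligned}
\left(\frac{d_{k+1}a_k+d_ka_k'}{2}-a_ka_k'\right)\sin2\psi_k
&\le\left(\frac{a_k+a_k'}{2}-a_ka_k'\right)\sin2\psi_k\\
&=\rho^2f(\psi_k,\omega_k)+\rho(1-\rho)\sin\psi_k\cos\beta_k.
\end{aligned}
\]
As $f>0$ in the range~\eqref{eq:range}, this and~\eqref{eq:LD} yield
\begin{equation}\label{eq:AL}
\begin{aligned}
A(\geo{P})&\le\sum f(\psi_k,\omega_k)+1.17\eta D-1.66\eta\|V\|^2,\\
L(\geo{P})&\le\sum h(\psi_k,\omega_k)-0.75\eta D.
\end{aligned}
\end{equation}
For $(\rho,\psi_k,\beta_k)=(1,\eta,\beta)$, formula~\eqref{eq:a} gives $a_k=1/2$. Thus $mf(\eta,\omega_*)=A(\geo{R}_n)$. Clearly $mh(\eta,\omega_*)=\Lambda_n$.

Let $G:=f+\lambda h$, where $\lambda$ is chosen so that
\begin{equation}\label{eq:Gomega}
\partial_\omega G(\psi,\omega_*)=\frac{1}{\sin2\psi}-\frac{\sin\psi}{2\cos\beta}-\frac{\lambda\sin(\psi/2)}{2\cos\beta\cos(\beta/2)}
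\end{equation}
vanishes at $\psi=\eta$. Since $2/\sin2\eta\ge1/\eta+2\eta/3$, we have
\begin{equation}\label{eq:lambda}
\lambda\sin\frac\eta2\cos\frac\beta2=\cos^2\frac\beta2\left(\frac{2\cos\beta}{\sin2\eta}-\sin\eta\right)\ge\frac{0.999}{\eta}-0.34\eta.
\end{equation}
In particular, $\lambda\ge1.89/\eta^2$. It follows that $G$ is concave in $\omega$ and that $(0.75\lambda-1.17)\eta\ge1/\eta$.

Suppose $|\psi-\eta|\le0.17\eta$. Then $1/\sin2\psi\le0.65/\eta$ and $1/\sin2\eta\le0.56/\eta$. Moreover,
\begin{equation}\label{eq:sin}
|\sin r\psi-\sin r\eta|\le\frac{|\psi-\eta|}{\eta}\sin r\eta\qquad\text{for }r\in\{\tfrac12,1,2\}.
\end{equation}
At $\psi=\eta$, the two positive terms subtracted in~\eqref{eq:Gomega} add up to $1/\sin2\eta$. Therefore
\[
|\partial_\omega G(\psi,\omega_*)|\le\frac{|\psi-\eta|}{\eta}\left(\frac1{\sin2\psi}+\frac1{\sin2\eta}\right)\le\frac{1.21}{\eta^2}|\psi-\eta|.
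\]
Next,
\[
\partial_\psi^2G(\psi,\omega_*)=-\cos\beta\sin\psi-\frac{\tan\psi}{\cos^2\psi}+\omega_*\left(\frac{8}{\sin^32\psi}-\frac4{\sin2\psi}\right)-\lambda\sin\frac\psi2\cos\frac\beta2.
\]
The first three terms add up to at most $-0.83\eta+0.6\eta^3\le-0.7\eta$. With~\eqref{eq:lambda}, we get $\partial_\psi^2G(\psi,\omega_*)\le-0.999\min(\psi,\eta)/\eta^2$. Concavity in $\omega$ and~\eqref{eq:taylor} now give
\[
G(\psi_k,\omega_k)\le G(\eta,\omega_*)+\partial_\psi G(\eta,\omega_*)(\psi_k-\eta)-\frac{0.47}{\eta}(\psi_k-\eta)^2+\frac{1.21}{\eta^2}|\psi_k-\eta|\,|\omega_k-\omega_*|.
\]

Put $X:=\|\psi-\eta\|$ and $K:=\|\omega-\omega_*\|$. By~\eqref{eq:hyp}, $A(\geo{P})+\lambda L(\geo{P})\ge mG(\eta,\omega_*)$. Summing the last display over $k$ and using~\eqref{eq:AL}, we obtain
\[
\frac{0.47}{\eta}X^2+1.66\eta\|V\|^2+\frac D\eta\le\frac{1.21}{\eta^2}XK.
\]
Since $1.21XK/\eta^2-0.47X^2/\eta\le0.78K^2/\eta^3$, it follows that
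\begin{equation}\label{eq:XVD}
X\le\frac{2.58K}{\eta},\qquad\|V\|\le\frac{0.69K}{\eta^2},\qquad D\le\frac{0.78K^2}{\eta^2}.
\end{equation}

\subsection{A parity argument}
We finally show that $K=0$. Let $\xi_k:=\sigma_k\sin\beta_k/\sin\beta$ and $\kappa:=\|\xi^2-1\|$, so that $K=\kappa\sin^2\beta$. By~\eqref{eq:angles2}, together with $m\eta^{3/2}/3\le0.33$ and $m\beta^2/2\le0.002$,
\begin{equation}\label{eq:xi}
\|\xi\|^2\le m\,\frac{1+\beta^2/2}{1-\eta^{3/2}/3}\le m+0.4.
\end{equation}
Hence $\kappa^2\le(\|\xi\|^2-1)^2+m-1\le m^2$. In particular, $K\le m\beta^2\le0.43\eta^5$, and~\eqref{eq:XVD} gives $D\le0.03K$.

Let $\delta:=y-x-t\sigma$ and $\delta':=y+x-t\xi$. From~\eqref{eq:t} and~\eqref{eq:a},
\[
\begin{aligned}
\sigma_k\delta_k&=\rho_{2k+1}\frac{\cos\beta_k}{\cos\psi_k}-\frac{\cos\beta}{\cos\eta}+1-\frac{d_k+d_{k+1}}{2},\\
\sigma_k\delta_k'&=\rho_{2k+1}\frac{\sin\beta_k}{\sin\psi_k}-\frac{\sin\beta_k}{\sin\eta}+\frac{d_k-d_{k+1}}{2}.
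\end{aligned}
\]
In the range~\eqref{eq:range}, we have $\sec\psi_k\le1.12$ and
\[
|\sec\psi_k-\sec\eta|\le1.32\eta|\psi_k-\eta|,\qquad
\frac{|\cos\beta_k-\cos\beta|}{\cos\eta}\le0.55|\omega_k-\omega_*|,\qquad
\frac{|\sin\beta_k|}{\sin\psi_k}\le0.21.
\]
With~\eqref{eq:sin} and~\eqref{eq:XVD}, these bounds give
\[
\|\delta\|\le1.32\eta X+0.55K+1.12D\le4K,\qquad
\|\delta'\|\le\frac{0.21X}{\eta}+D\le\frac{0.55K}{\eta^2}.
\]
Equation~\eqref{eq:Jxy} reads $t(\xi-J\sigma)=J\delta-\delta'-2V$. By~\eqref{eq:IJ} with $N=m$, we have $\|J\delta\|\le4K/\eta\le1.58K/\eta^2$. Using $K=\kappa t^2\sin^2\eta$ and $\eta=\pi/(2m)$, we conclude that
\begin{equation}\label{eq:E}
E:=\|\xi-J\sigma\|\le(1.58+0.55+1.38)\frac{K}{t\eta^2}\le3.51t\kappa\le\frac{4.7\kappa}{m^2}\le\frac{4.7}{m}.
\end{equation}

Since $m$ is even, each entry of $J\sigma$ is a sum of an odd number of signs, and so is an odd integer. By~\eqref{eq:xi}, \eqref{eq:E}, and $m\ge4$,
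\[
\|J\sigma\|^2\le\left(\sqrt{m+0.4}+\frac{4.7}{m}\right)^2<m+7.
\]
An entry of absolute value at least $3$ would force $\|J\sigma\|^2\ge m+8$. Thus all entries are $\pm1$, and
\[
\kappa=\|(\xi+J\sigma)(\xi-J\sigma)\|\le(2+E)E\le\left(2+\frac{4.7}{m}\right)\frac{4.7}{m^2}\,\kappa\le0.94\kappa.
\]
Therefore $\kappa=0$, and $K$, $X$, $D$, $V$, $\delta$, and $\delta'$ all vanish.

As $D=X=0$, the main diagonals have unit length and consecutive ones meet at the angle $2\eta$. As $V=0$, they pass through one point, which we take as the origin, and $y_k=x_{k+1}$. Thus $v_k=(\frac12+x_k)u_k$. Finally, $|x_{k+1}-x_k|=|x_{k+1}+x_k|=t$ for all $k$, so the $x_k$ are alternately $0$ and $\pm t$. Hence $\geo{P}$ is congruent to some $\geo{B}_n(\varepsilon)$, and Theorem~\ref{thm:main} follows.\qed

\section{Maximal area of polygons with maximal perimeter}\label{sec:tm}
Let $n=2^sn_0$ with $s\ge0$ and $n_0\ge3$ odd. There are in general many convex small $n$-gons of perimeter $\ub{L}_n$~\cite{mossinghoff2,hare}, and they are also the convex small $n$-gons of maximal width~\cite{bezdek}. By Audet's theorem~\cite{audet}, their areas do not exceed $A(\geo{R}_n)$. Pairing the code repeatedly identifies the largest one.

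Let $\nu(j)$ be the number of ones among the last $s+1$ binary digits of $j$, and consider the code $c_{j+1}=(-1)^{\nu(j)}$. It repeats the first $2^{s+1}$ terms of the Thue--Morse sequence ${+}{-}{-}{+}{-}{+}{+}{-}\cdots$. The proof below shows that it is closed, and we denote its polygon by $\geo{H}_n$.

\begin{theorem}\label{thm:tm}
Let $n=2^sn_0$ with $n_0\ge3$ odd. Up to congruence, $\geo{H}_n$ is the unique polygon of largest area among the convex small $n$-gons of maximal perimeter. For odd $n$, $\geo{H}_n=\geo{R}_n$. For even $n$,
\begin{equation}\label{eq:rec}
A(\geo{R}_n)-A(\geo{H}_n)=\tan^2\frac{\pi}{2n}\left(A(\geo{R}_n)-A(\geo{H}_{n/2})\right)>0.
\end{equation}
\end{theorem}
\begin{proof}
We compute areas by finite Fourier series, following Schoenberg~\cite{schoenberg}. Expand a code as $c_j=\sum_r\hat c_re^{\ii rj\eta}$ over the odd residues $r$ modulo $2n$. Then $\sum_r|\hat c_r|^2=1$ and $|\hat c_{-r}|=|\hat c_r|$, and $c$ is closed if and only if $\hat c_{\pm1}=0$. For the polygon $\geo{P}$ of a closed code, $\mu_j-\mu_{j-1}=\bar\ell c_je^{\ii j\eta}$, so
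\[
\sum_{j=1}^n\mu_{j-1}\times\mu_j=\frac{n\bar\ell^2}{2}\sum_{r\ne\pm1}|\hat c_r|^2\cot\frac{(r+1)\eta}{2}.
\]
Let $\chi_r:=\sin^2(r\eta/2)$. Averaging the terms $r$ and $-r$ and using~\eqref{eq:area}, we get
\begin{equation}\label{eq:Phi}
A(\geo{P})=\frac n4\sin\eta\,(1-\Phi_n(c)),\qquad\Phi_n(c):=\sum_{r\ne\pm1}|\hat c_r|^2\frac{\chi_1}{\chi_r-\chi_1}.
\end{equation}
Note that $0<\Phi_n(c)<1$. We must minimize $\Phi_n$ over the closed codes.

If $n$ is odd, then $\Phi_n(c)\ge\chi_1/(1-\chi_1)$. Equality holds exactly when only the frequency $r=n$ occurs, that is, when $c$ alternates. This is the code of $\geo{R}_n$.

Let $n=2m$. If $c$ is paired, with $c_{2k+1}=-c_{2k+2}=\sigma_k$, then $|\hat c_r|^2=\chi_r|\hat\sigma_r|^2$, where $\hat\sigma_r$ depends only on $r$ modulo $n$. Thus $c$ is closed if and only if $\sigma$ is a closed code of length $m$. For odd $r\not\equiv\pm1\pmod n$, the relation $\chi_{r+n}=1-\chi_r$ gives
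\[
\frac{\chi_r}{\chi_r-\chi_1}+\frac{\chi_{r+n}}{\chi_{r+n}-\chi_1}=2+\frac{4\chi_1\cos\eta}{\sin^2r\eta-\sin^2\eta}.
\]
Hence a paired closed code satisfies
\begin{equation}\label{eq:double}
\Phi_n(c)=2\chi_1+\tan^2\frac\eta2\,\cos\eta\;\Phi_m(\sigma)\le\chi_1(2+\Phi_m(\sigma)).
\end{equation}
By~\eqref{eq:IJ} and Lemma~\ref{lem:paired}, a closed code that is not paired satisfies
\begin{equation}\label{eq:notpaired}
\Phi_n(c)\ge\chi_1\sum_r\frac{|\hat c_r|^2}{\chi_r}=\frac{4\chi_1}{n}\|Ic\|^2\ge\chi_1\left(2+\frac{16}{n}\right).
\end{equation}

Whatever the parity of $m$, the odd case or~\eqref{eq:double}, applied with $m$ in place of $n$, gives
\[
\min\Phi_m\le3\sin^2\frac{\pi}{2m}\le\frac{3\pi^2}{n^2}<\frac{16}{n}.
\]
Comparing~\eqref{eq:double} and~\eqref{eq:notpaired}, we see that the minimizers of $\Phi_n$ are exactly the paired codes for which $\sigma$ minimizes $\Phi_m$. By induction on $s$, the minimizer is unique up to a shift. It arises from the alternating code of length $n_0$ by $s$ applications of the substitution ${+}\mapsto{+}{-}$, ${-}\mapsto{-}{+}$, so it is the code of $\geo{H}_n$.

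For this code, \eqref{eq:Phi} and~\eqref{eq:double} give
\[
A(\geo{H}_n)=A(\geo{R}_n)\left(1-\tan^2\frac\eta2\,\Phi_m(\sigma)\right),\qquad A(\geo{H}_m)=A(\geo{R}_n)\left(1-\Phi_m(\sigma)\right),
\]
which proves~\eqref{eq:rec}.
\end{proof}

Table~\ref{table} compares $\geo{H}_n$ with the standard polygon $\geo{R}_{n_0,n}$ of maximal perimeter, obtained by subdividing evenly the arcs of the regular Reuleaux $n_0$-gon.

\begin{table}[h]
\centering
\caption{Areas of $\geo{H}_n$}\label{table}
\begin{tabular}{@{}rlll@{}}
\toprule
$n$ & $A(\geo{R}_{n_0,n})$ & $A(\geo{H}_n)$ & $A(\geo{R}_n)$\\
\midrule
6 & 0.633975 & 0.633975 & 0.649519\\
10 & 0.732786 & 0.732786 & 0.734732\\
12 & 0.686889 & 0.747989 & 0.750000\\
20 & 0.752045 & 0.772296 & 0.772542\\
24 & 0.700289 & 0.776335 & 0.776457\\
\bottomrule
\end{tabular}
\end{table}

The two theorems together have a consequence for every even $n\ge6$, whether or not the polygons of maximal perimeter are known.

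\begin{corollary}
For every even $n\ge6$, each convex small $n$-gon of maximal perimeter has a strictly smaller area than $\geo{R}_n$.
\end{corollary}
\begin{proof}
If $n$ is not a power of $2$, apply Theorem~\ref{thm:tm}. Otherwise the maximal perimeter exceeds $L(\geo{B}_n)=\Lambda_n$, by~\cite{ahm} for $n=8$ and by~\cite{bingane2} for $n\ge16$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For every multiple $n\ge8$ of $4$, we determined the longest perimeter of a convex small $n$-gon with at least the area of $\geo{R}_n$, together with all optimal polygons. In particular, the gap $\pi^7/(32n^6)+O(1/n^8)$ obtained in~\cite{bingane1} cannot be reduced without losing area. For every $n$ that is not a power of $2$, we also found the largest polygon among those of maximal perimeter.

Theorem~\ref{thm:main} does not cover $n\equiv2\pmod4$: the polygons $\geo{B}_n(\varepsilon)$ do not exist in that case, and the entries of $J\sigma$ are even. That case, and the analogous question for the width, remain open.

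\end{document}
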